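# A Short Proof of a Corrected Convergence Theorem for the Value Estimating Iri-Imai Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Li and Zhang combined the Iri-Imai method with bisection on the optimal value. We give a short, self-contained proof of their convergence theorem, with two necessary corrections. The setting is theirs: $C^2$ convex data, a bounded and strictly feasible region, and constraint gradients of full rank. The proof rests on two elementary inequalities and makes no use of their value-estimation function.

For the iterates generated, the bounds on the optimal value converge exactly as they state. Their error estimate holds for the best iterate. For the current iterate it holds with the factor $\max\{1,m/h\}$, where $m$ is the number of constraints and $m+h$, with $h>1$, is the barrier exponent. When the estimated value is below the optimum, Newton's method with exact line-search converges superlinearly, and quadratically if the Hessians are locally Lipschitz. Examples show that the factor is sharp for $m>h$, and that $C^2$ data do not suffice for the quadratic rate.

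**Keywords:** Convex Programming, Multiplicative Barrier, Bisection, Newton's Method.

## 1 Introduction

We study the convex program

$$
\begin{array}{lll}
(P) & \text{minimize} & f(x)\\
& \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in\Re^n,
\end{array}
$$

whose optimal value $\theta^*$ is unknown.

Iri and Imai [5] solved linear programs with known optimal value by applying Newton's method to a multiplicative barrier function. Their method was carried over to convex quadratic programs by Iri [4], and to a class of smooth convex programs by Zhang [11]. Lam, Li and Zhang [6], drawing on the value estimation of Sun and Li [10], replaced $\theta^*$ by an estimate $\theta$ that is updated by bisection. Their Algorithm VE generates points $x^k$ and bounds $\theta_k^l$, $\theta_k^u$. Their main result [6, Theorem 2.6] makes three assertions:

1. The Newton steps between consecutive points converge quadratically.
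2. The intervals $[\theta_k^l,\theta_k^u]$ are nested, contain $\theta^*$, and have length at most $(\theta_1^u-\theta_1^l)/2^{k-1}$.
3. The same quantity bounds $f(x^k)-\theta^*$.

The proof in [6], which is the only one we know, rests on two lemmas. One shows by a Schur complement that the barrier has a positive definite Hessian. The other studies the infimum of the barrier as a function of $\theta$. It uses Lagrange multipliers, expansions at an optimal solution, a continuity theorem from parametric optimization, and differentiation along the central path.

Our proof needs none of these tools. The Hessian is handled by one application of the Cauchy-Schwarz inequality. The study of the infimum is replaced by a single directional derivative at a stationary point, which certifies that $\theta<\theta^*$ and also bounds the error of that point. We also prove the convergence of the Newton steps, which [6] takes as standard.

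The theorem cannot be proved exactly as printed. Assertion 2 is correct. Assertion 3 is correct for the best point found so far, and for $x^k$ itself when the barrier parameter $h$ is at least $m$. For $h<m$ it needs the factor $m/h$. Assertion 1, which as in the proof in [6] concerns estimates $\theta<\theta^*$, needs more than $C^2$ data. We prove it for exact line-search under the customary Lipschitz condition on the Hessians, and we prove superlinear convergence without that condition.

The ingredients are classical. Strict convexity of the barrier goes back to [5]; see also [4, 11], and Maréchal [7] for a treatment of convexity through perspective functions. Lemma 2.2 is the duality gap estimate on the central path [3], [1, Section 11.2], in a form familiar from methods of centers [2, 8]. The comparison with the full Newton step in Lemma 2.3 is that of Shea and Schmidt [9, Proposition 2]. Our contribution is the shorter route to the theorem, together with the corrections and the examples.

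Section 2 contains the whole proof. Section 3 gives two brief extensions, and Section 4 gives the examples and concludes.

## 2 The stationary-point approach

### 2.1 Setting and basic properties

Write $\mathcal F=\{x\mid g_i(x)\le0 \text{ for all } i\}$ and $\mathring{\mathcal F}=\{x\mid g_i(x)<0\text{ for all } i\}$. The following assumptions are in force throughout.

**Assumption 1** The functions $f,g_1,\dots,g_m$ are convex and of class $C^2$ on $\Re^n$.

**Assumption 2** The set $\mathcal F$ is bounded, $\mathring{\mathcal F}$ is nonempty, and a number $\theta_0^l\le\theta^*$ is given.

**Assumption 3** At each $x\in\mathring{\mathcal F}$, the gradients $\nabla g_i(x)$ span $\Re^n$.

These are Assumptions 1–4 and 6 of [6], except that $f$ may be constant. By compactness, (P) has an optimal solution $x^*$.

Fix $h>1$ and put $p=m+h$. On the open set $D_\theta=\{x\in\mathring{\mathcal F}\mid f(x)>\theta\}$ define

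$$
\Phi_\theta(x)=\frac{(f(x)-\theta)^p}{\prod_{i=1}^m(-g_i(x))},\qquad \phi_\theta=\log\Phi_\theta .
$$

For $x\in D_\theta$ and a direction $v$, let

$$
a=\frac{\nabla f(x)^{\mathrm T}v}{f(x)-\theta},\qquad
b_i=\frac{\nabla g_i(x)^{\mathrm T}v}{g_i(x)},\qquad
u=\nabla\phi_\theta(x)^{\mathrm T}v .
$$

Both of our inequalities come from the identity

$$
pa=u+\sum_{i=1}^m b_i . \tag{1}
$$

**Lemma 2.1** *For every $\theta$, the Hessian $\nabla^2\Phi_\theta$ is positive definite on $D_\theta$.*

**Proof.** By (1) and the Cauchy-Schwarz inequality, $(pa)^2\le(m+1)(u^2+\sum_i b_i^2)$. Differentiating twice and dropping the nonnegative terms that contain $\nabla^2f$ and $\nabla^2g_i$, we get

$$
\frac{v^{\mathrm T}\nabla^2\Phi_\theta(x)v}{\Phi_\theta(x)}
=u^2+v^{\mathrm T}\nabla^2\phi_\theta(x)v
\ \ge\ u^2+\sum_i b_i^2-pa^2
\ \ge\ \frac{h-1}{p}\Big(u^2+\sum_i b_i^2\Big).
$$

If $v\ne0$, then some $b_i\ne0$ by Assumption 3. □

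**Lemma 2.2** *If $x\in D_\theta$ and $\nabla\Phi_\theta(x)=0$, then $\theta<\theta^*$ and*

$$
f(x)-\theta^*\le\frac mh\,(\theta^*-\theta). \tag{2}
$$

**Proof.** Take $v=x^*-x$. Convexity gives $\nabla f(x)^{\mathrm T}v\le\theta^*-f(x)$ and $\nabla g_i(x)^{\mathrm T}v\le-g_i(x)$, so $b_i\ge-1$. Since $u=0$, identity (1) yields

$$
(m+h)\,\frac{\theta^*-f(x)}{f(x)-\theta}\ \ge\ pa\ \ge\ -m,
$$

which rearranges to (2). If $\theta\ge\theta^*$, then (2) gives $f(x)\le\theta^*\le\theta$, contrary to $x\in D_\theta$. □

By Lemma 2.1, the Newton direction $d(y)=-\nabla^2\Phi_\theta(y)^{-1}\nabla\Phi_\theta(y)$ is defined and continuous on $D_\theta$. The theorem in [6] does not specify the line-search. We use the optimal step-length, as the implementation in [6, Section 3.2] does.

A *Newton run* from $y^0\in\mathring{\mathcal F}$ is thus the following process. If $f(y^0)\le\theta$, it exits at once with $y^0$. At $y^j\in D_\theta$, it examines the part of the ray $\{y^j+td(y^j)\mid t\ge0\}$ that lies in $\mathring{\mathcal F}$. If this part contains a point with $f\le\theta$, the run *exits* with such a point, chosen with $f<\theta$ if possible. Otherwise $y^{j+1}$ minimizes $\Phi_\theta$ on it. A run that reaches a stationary point stays there and is counted as infinite.

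**Lemma 2.3** *Suppose that an infinite Newton run satisfies $\inf_jf(y^j)>\theta$. Then $\theta<\theta^*$, and $y^j$ converges superlinearly to the unique minimizer of $\Phi_\theta$ on $\mathring{\mathcal F}$. The convergence is quadratic if the Hessians of $f$ and the $g_i$ are locally Lipschitz.*

**Proof.** Write $\Phi=\Phi_\theta$. The values $\Phi(y^j)$ do not increase and their numerators are bounded away from zero, hence so are their denominators. The run therefore stays in a compact subset of $D_\theta$.

Let $z$ be a cluster point. For small fixed $t>0$ and $y^j$ near $z$,

$$
\Phi(z)\le\Phi(y^{j+1})\le\Phi(y^j+td(y^j)).
$$

In the limit, $\Phi(z)\le\Phi(z+td(z))$. So $d(z)$ is not a descent direction, and Lemma 2.1 forces $\nabla\Phi(z)=0$. By Lemma 2.2, $\theta<\theta^*$. Then $D_\theta=\mathring{\mathcal F}$ is convex and $\Phi$ is strictly convex on it. Thus $z$ is the unique minimizer, and $y^j\to z$.

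For the rate, put $e=y^j-z$ and $\bar y=y^j+d(y^j)$. Then

$$
\nabla^2\Phi(y^j)(\bar y-z)=\int_0^1\big[\nabla^2\Phi(y^j)-\nabla^2\Phi(z+te)\big]e\,dt .
$$

Hence $\|\bar y-z\|$ is $o(\|e\|)$, and is $O(\|e\|^2)$ in the Lipschitz case. Near $z$, the difference $\Phi(y)-\Phi(z)$ lies between two positive multiples of $\|y-z\|^2$. Since $\Phi(y^{j+1})\le\Phi(\bar y)$ for large $j$, we obtain $\|y^{j+1}-z\|=O(\|\bar y-z\|)$. □

### 2.2 Convergence of the value estimation algorithm

As in [6], a run *returns* either its exit point or its limit, the latter when it minimizes the barrier on $\{x\in\mathring{\mathcal F}\mid f(x)\ge\theta\}$. A returned point $x\in\mathring{\mathcal F}$ is therefore of one of two types:

$$
\text{(L)}\quad f(x)>\theta\ \text{ and }\ \nabla\Phi_\theta(x)=0;
\qquad\qquad
\text{(U)}\quad f(x)\le\theta .
$$

**Algorithm VE** (Lam, Li and Zhang [6])

The data are $x^0\in\mathring{\mathcal F}$, the bound $\theta_0^l$, and a precision $\epsilon>0$.

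**Step 0.** Let $x^1$ be returned by the run from $x^0$ with $\theta=\theta_0^l$. Put $\theta_1^l=\theta_0^l$, $\theta_1^u=f(x^1)$ and $k=1$.

**Step 1.** Let $x^{k+1}$ be returned by the run from $x^k$ with $\theta=(\theta_k^l+\theta_k^u)/2$.

**Step 2.** Put $\theta_{k+1}^u=\min\{\theta_k^u,f(x^{k+1})\}$. Put $\theta_{k+1}^l=\theta$ for type (L), and $\theta_{k+1}^l=\theta_k^l$ for type (U).

**Step 3.** Stop if $\theta_k^u-\theta_k^l<\epsilon$ or $f(x^{k+1})=\theta$. Otherwise increase $k$ by one and return to Step 1.

In [6], $p$ is an odd integer, so that the type can be read from the sign of the barrier, and the stopping test precedes the update. Neither difference affects the iterates. Write $\Delta_k=\theta_k^u-\theta_k^l$.

**Theorem 2.4** *Under Assumptions 1–3, and for $h>1$, the points and bounds generated by Algorithm VE have the following properties.*

**(a)** *Let $\theta$ be the estimate used in the run from $x^k$, with exact line-search. If $\theta<\theta^*$, the run is well defined and converges superlinearly to $x^{k+1}$. It converges quadratically if the Hessians of $f$ and the $g_i$ are locally Lipschitz. If $\theta\ge\theta^*$ and the run returns $x^{k+1}$, then either the run is finite or the stopping condition $f(x^{k+1})=\theta$ holds.*

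**(b)** *For each $k\ge1$,*

$$
\theta_1^l\le\dots\le\theta_k^l\le\theta^*\le\theta_k^u\le\dots\le\theta_1^u,
\qquad \Delta_k\le\frac{\Delta_1}{2^{k-1}} .
$$

**(c)** *For each $k\ge1$,*

$$
\min_{1\le j\le k}f(x^j)-\theta^*\le\frac{\Delta_1}{2^{k-1}},
\qquad
f(x^k)-\theta^*\le\max\Big\{1,\frac mh\Big\}\frac{\Delta_1}{2^{k-1}} .
$$

**Proof.** **(a)** If $\theta<\theta^*$, then $f-\theta\ge\theta^*-\theta>0$ on $\mathcal F$. The run never exits, and $\Phi_\theta\to\infty$ at the boundary, so every line-search has a solution. Lemma 2.3 now applies. If $\theta\ge\theta^*$, Lemma 2.2 excludes type (L), so $f(x^{k+1})\le\theta$. The limit of an infinite run also satisfies $f\ge\theta$.

**(b)** By Step 2, $\theta_k^u=\min_{1\le j\le k}f(x^j)\ge\theta^*$. The lower bound changes only for type (L), and its new value is then below $\theta^*$ by Lemma 2.2. Each update moves one end of the interval to or past the midpoint, and moves neither end outward. Hence the intervals are nested and $\Delta_{k+1}\le\Delta_k/2$.

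**(c)** We have $\theta_k^u-\theta^*\le\Delta_k$, which with (b) gives the first inequality. It also gives the second when $k=1$ or $x^k$ has type (U), since then $f(x^k)=\theta_k^u$. For type (L), inequality (2) gives

$$
f(x^k)-\theta^*\le\frac mh(\theta^*-\theta_k^l)\le\frac mh\,\Delta_k .\qquad\square
$$

Parts (b) and (c) use only Lemma 2.2, so they hold for any line-search. The proof in [6] obtains its error estimate from the equation $f(x^k)=\theta_k^u$. That equation says that $x^k$ is the best point so far, in which case the estimate is the first inequality of (c). The equation can fail, however, when a point of type (L) follows a very good point of type (U).

## 3 Extensions

### 3.1 A tolerance in the exit test

Like Theorem 2.6 of [6], our theorem concerns the iterates that are generated. It does not assert that every run with $\theta\ge\theta^*$ returns a point, and Example 4.3 shows that this can fail. An arbitrarily small tolerance removes the difficulty.

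Fix $\eta>0$. At iteration $k\ge1$, let the run exit as soon as its starting point, or a strictly feasible point of its current ray, satisfies $f<\theta+\eta4^{-k}$. Treat that point as type (U). Until this happens, $f-\theta$ is bounded away from zero on the feasible part of each ray, so the line-searches have solutions. If it never happens, Lemma 2.3 shows that $\theta<\theta^*$ and that the run converges to a point of type (L). Thus Step 1 always returns a point, and it takes finitely many Newton steps whenever $\theta\ge\theta^*$.

The recursion in (b) becomes $\Delta_{k+1}\le\Delta_k/2+\eta4^{-k}$. Its right-hand side also bounds $f(x^{k+1})-\theta^*$ for type (U). Multiplying by $2^k$ and summing shows that (b) and (c) hold with $\Delta_1+\eta$ in place of $\Delta_1$.

### 3.2 The value-estimation function

The method of [6] is motivated by the fact that $\theta^*$ is the only root in $(-\infty,\theta^*]$ of $\psi(\theta)=\inf_{\mathring{\mathcal F}}\Phi_\theta$, where $\Phi_\theta=0$ at points with $f=\theta$. We have not needed this fact, but it too has a short proof.

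For $\theta<\theta^*$ the infimum is attained, hence positive. At $x_t=x^*+t(x^0-x^*)$ with $0<t\le1$, convexity gives $f(x_t)-\theta^*\le t(f(x^0)-\theta^*)$ and $-g_i(x_t)\ge-tg_i(x^0)$. Therefore $0\le\Phi_{\theta^*}(x_t)\le t^h\,\Phi_{\theta^*}(x^0)$, and $\psi(\theta^*)=0$.

## 4 Examples and conclusions

The problems below satisfy all the assumptions of [6]. The precision $\epsilon$ is taken small enough not to interfere.

**Example 4.1** *For $m>h$, the factor $m/h$ is necessary.*

Let $n=1$, $f(x)=x$, $g_1(x)=x^2-x$ and $g_2(x)=\dots=g_m(x)=-x$. Then $\mathcal F=[0,1]$, $\theta^*=0$, and $\Phi_\theta(x)=(x-\theta)^p/(x^m(1-x))$. For $\theta<0$, the minimizer solves

$$
-\theta=\delta(x):=x\,\frac{h-(h-1)x}{m-(m+1)x},\qquad 0<x<\frac m{m+1}.
$$

The ratio $\delta(x)/x$ increases from $h/m$ to $\infty$, and equals $1$ at $\bar x=(m-h)/(m-h+2)$.

Take first $m=3$, $h=2$ and $\theta_0^l=-17/60$. Then $x^1=3/10$, $\Delta_1=7/12$, and the first midpoint is $1/120$. Raising $\theta$ makes $\phi_\theta'(x^1)$ positive, so the Newton ray points to the left and the run exits with some $x^2\in(0,1/120)$. Whichever point is chosen, the next midpoint is below $-11/80$. Since $\delta(1/6)=11/84<11/80$,

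$$
f(x^3)-\theta^*>\frac16>\frac7{48}=\frac{\Delta_1}{2^2}.
$$

This contradicts the last assertion of [6, Theorem 2.6].

For general $m>h$, fix $k\ge3$, put $\theta_0^l=-\delta(x^1)$, and let $x^1\uparrow\bar x$. The first midpoint is positive and tends to zero, and so do all later upper bounds. For $x^1$ close to $\bar x$, the midpoints at iterations $2,\dots,k-1$ are therefore negative. With $t_k=\bar x/2^{k-2}$ we get

$$
\theta_k^l\to-t_k,\qquad \Delta_1/2^{k-1}\to t_k,\qquad x^k\to\delta^{-1}(t_k).
$$

Since $\delta^{-1}(t_k)/t_k\to m/h$ as $k\to\infty$, no smaller factor is valid in (c).

In the next two examples, $m=4$, $h=3$, and $\phi_\theta(x)=\varphi_1(x_1)+\varphi_2(x_2)$ is separable. The Newton equation $(\nabla^2\phi_\theta+\nabla\phi_\theta\nabla\phi_\theta^{\mathrm T})d=-\nabla\phi_\theta$ then gives

$$
d=-w\,\big(\varphi_1'/\varphi_1'',\ \varphi_2'/\varphi_2''\big),\qquad w=1+\nabla\phi_\theta^{\mathrm T}d . \tag{3}
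$$

**Example 4.2** *With $C^2$ data, the rate need not be quadratic.*

Use the constraints $\pm x_i-1\le0$ for $i=1,2$. For small $\tau>0$, put

$$
\beta(t)=-\log(1-t^2),\qquad B(x)=\beta(x_1)+\beta(x_2),\qquad F(x)=|x_1-\tau|^{5/2}-\beta'(\tau)(x_1+x_2).
$$

Let $f=\exp(F/7)$. Then $\theta^*>0$, and $\phi_0=F+B$ is strongly convex with minimizer $z=(\tau,\tau)$.

Let $x^1$ minimize $F/2+B$. Both of its coordinates are $\tau/2+O(\tau^{3/2})$. For $\theta_0^l=-f(x^1)$, the point $x^1$ is stationary for $\Phi_{\theta_0^l}$. Step 0 therefore returns $x^1$, and the run from $x^1$ has $\theta=0$.

Suppose that an iterate of this run has error $e=y-z$, with $\rho=\|e\|\le\tau$ and $1/2\le|e_1/e_2|\le2$. Put $\kappa=\beta''(\tau)$. With constants independent of $\tau$,

$$
\begin{aligned}
\varphi_1'&=e_1\big(\kappa+\tfrac52|e_1|^{1/2}+O(\rho)\big), &\varphi_1''&=\kappa+\tfrac{15}4|e_1|^{1/2}+O(\rho),\\
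\varphi_2'&=e_2\big(\kappa+O(\rho)\big), &\varphi_2''&=\kappa+O(\rho).
\end{aligned}
$$

By (3), the descent direction $d$ is a negative multiple of

$$
\Big(e_1\big(1-\tfrac5{4\kappa}|e_1|^{1/2}+O(\rho)\big),\ e_2\big(1+O(\rho)\big)\Big).
$$

The distance from $z$ to the Newton ray thus lies between two positive multiples of $\rho^{3/2}$. By strong convexity, so does the norm of the next error $e^+$.

At the new iterate the gradient is orthogonal to $d$, which gives

$$
|e_1^+/e_2^+|=|e_2/e_1|\,\big(1+O(\rho^{1/2})\big).
$$

The initial ratio is $1+O(\tau^{1/2})$. While the ratio stays in $[1/2,2]$, the errors at least halve, so the sum of the terms $\rho^{1/2}$ is $O(\tau^{1/2})$. By induction, the ratio never leaves $[1/2,2]$ if $\tau$ is small. Hence the run from $x^1$ to $x^2$ converges with order exactly $3/2$.

**Example 4.3** *Without a tolerance, a run need not exit.*

If $x^1=\bar x$ in Example 4.1, the first midpoint equals $\theta^*$. No point of type (L) or (U) exists, so Step 1 cannot return one.

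The proof in [6] also argues that a run with $\theta>\theta^*$ must exit because the barrier takes negative values. This inference fails for some starting points. Take $f(x)=x_2$ on $[0,1]^2$, with the four linear constraints and $\theta=1/10$. Write $s=x_1$ and $r=x_2-\theta$. On the triangle $0<s\le r\le r_0$, with $r_0$ small, (3) gives

$$
\frac{d_1}s=w\big(1-s+O(r^2)\big),\qquad
\frac{d_2}r=w\big(1-\tfrac{80}{63}r+O(r^2)\big),\qquad
\nabla\phi_\theta^{\mathrm T}d=w\big(6+O(r)\big).
$$

Descent forces $w<0$, so $d_1/s<d_2/r<0$. Along the ray both $r$ and $s/r$ decrease, and the boundary $s=0$ is reached while $r$ is still positive. A run started in the triangle therefore stays there forever. We do not claim that Algorithm VE itself produces such a starting point.

To conclude, the convergence of Algorithm VE follows from two uses of identity (1). Squaring it shows that the Hessian is positive definite, which governs the Newton steps. Evaluating it in the direction of an optimal solution justifies the bisection and bounds the error. The second use also produces the factor $m/h$ that the estimate for the current iterate requires when $m>h$.
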